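# REFFILL: WHAT A CONTAMINATED BENCHMARK ADDS TO A CLEAN REFERENCE SET IN LLM EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A contaminated benchmark can be filtered using $m$ trusted references that share the distribution of its clean items. Such references, however, already estimate a model's clean accuracy to within $m^{-1/2}$. We ask what the $n$ benchmark items add. When contamination risk is monotone in the detection score, the optimal error has order

$$\inf_{\text{filters}}\Big\{\mathrm{FDR}+\sqrt{(1-\mathrm{Power})/m}\Big\}+\frac1m+\frac1{\sqrt{m+n}},$$

where FDR is the false discovery rate. A strong detector thus lets $m$ references do the work of $m^2$. Given the clean proportion, our method RefFill attains this rate with a distribution-free confidence interval, and a matching lower bound holds at each individual distribution. Without the proportion, a point estimator attains the rate up to an iterated logarithm that cannot be removed. Valid intervals then remain of order $m^{-1/2}$, even under the assumptions used to identify the proportion. Finally, for a known proportion and an arbitrary detector, we determine the exact optimal exponent for testing the clean accuracy.

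## 1 INTRODUCTION

Benchmark items that appeared in the training data of a large language model (LLM) can distort its measured accuracy. One remedy is to score each item with a contamination detector and retain a subset whose FDR is controlled (Zhang et al., 2026; Liu et al., 2026). CleanRef-LFDR (Anonymous, 2026) does this with clean references alone. It estimates the clean proportion and the local contamination risks, and keeps as many items as an FDR budget allows.

Its guarantee requires the references to have the same distribution as the clean part of the benchmark. An evaluator who can grade these references could therefore ignore the benchmark and report their average grade, which is unbiased. This raises a question: **how much does the benchmark add to the references used to filter it, and which FDR level realizes that gain?**

There are two difficulties. **Methodologically**, strict filtering removes clean items that may be unusually easy or hard, while lenient filtering admits contaminated items with arbitrary grades. The balance depends on an unknown contaminated distribution. **Theoretically**, general results on combining an unbiased sample with a possibly biased one say that the gain cannot be certified unless the bias is known to be small (Chen et al., 2021).

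We introduce **RefFill**, which takes the accuracy in the retained region from the benchmark and fills in the discarded region from the references. The references then estimate only small probabilities, which they do with small variance. For the same reason, if the clean proportion is known, they can certify that the retained contamination is far below $m^{-1/2}$.

Our contributions are the following.

- **An optimal rate in terms of FDR and power.** We prove a finite-sample lower bound at every distribution. Under monotone risk, one confidence interval matches it up to constants, including its dependence on the confidence level.
- **The cost of an unknown proportion.** Estimation loses only an iterated logarithm, whereas confidence intervals lose the whole improvement in rate.
- **An exact constant.** We express the optimal testing exponent as a three-parameter concave program in the local risk, without smoothness or monotonicity assumptions.

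## 2 RELATED WORK

**Contamination in evaluation.** The selection methods above bound the contaminated share of the retained set. They do not give the optimal error of the resulting accuracy estimate. Wei et al. (2026) correct scores by dropping or imputing memorized items, calibrated by spiking the training data. Shihab et al. (2026) give information limits for detecting contamination. Proportion estimators have errors of order about $\min(m,n)^{-1/2}$ under anchor conditions (Garg et al., 2021; Anonymous, 2026). We show that this precision is insufficient to certify a faster rate.

**Trusted and untrusted samples.** The closest result is that of Chen et al. (2021). For a large second sample with bias at most $B$, they obtain the optimal error $(m+n)^{-1/2}+\min(m^{-1/2},B)$. They also show that estimators can adapt to $B$ while intervals cannot. Applied to a retained set, this gives $B=\mathrm{FDR}+(1-\mathrm{Power})$. We use the mixture structure to replace the second term by $\sqrt{(1-\mathrm{Power})/m}$, to choose the filter from the data, and to obtain adaptive intervals from the proportion alone.

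Horowitz & Manski (1995) bound a clean mean given the contamination proportion, and Dominitz & Sherman (2004) add verified observations. Our interval applies the Horowitz–Manski inequality inside the retained region only. Charikar et al. (2017) introduced learning with a few verified samples, and Chaudhuri et al. (2025) treat sample-specific corruption rates. Luo & Gao (2024) show that an unknown proportion lengthens robust intervals in location models.

**Tools.** We use two-point benchmarks at individual distributions (Donoho & Liu, 1991; Cai et al., 2013) and adaptation by intersecting intervals (Lepskii, 1991; Goldenshluger & Nemirovski, 1997). The exact exponent uses the classical bound on Bahadur slopes (Raghavachari, 1970) and the duality between e-values and information projections (Grünwald et al., 2024; Larsson et al., 2025).

## 3 PROBLEM FORMULATION

An item is a pair $X=(W,Y)\in\mathbb R\times\{0,1\}$. Here $W$ is a fixed detection score, with larger values suggesting a clean item, and $Y$ is the model's grade. An *instance* $M=(\pi,P_0,P_1)$ specifies the clean proportion $\pi\in(0,1)$ and the clean and contaminated distributions. The mixture and the clean accuracy are

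$$P=\pi P_0+(1-\pi)P_1,\qquad \theta=P_0(Y=1).$$

We observe $m$ references from $P_0$ and $n$ candidates from $P$, with empirical distributions $\widehat P_0$ and $\widehat P$. The clean posterior is $\ell=\pi\,dP_0/dP$, and the local contamination risk is $r=1-\ell$. The risk is *monotone* if $r(w,y)$ is nonincreasing in $w$ for each $y$.

A filter retains the items in a measurable set $A$. Write $A^y=A\cap\{Y=y\}$ and

$$\alpha(A)=\frac{(1-\pi)P_1(A)}{P(A)},\qquad \beta(A)=1-P_0(A),\qquad \varepsilon(A)=\frac{1-\pi}{\pi}P_1(A),$$

with $0/0=0$. Thus $\alpha$ is the FDR given that something is retained, and $1-\beta$ is the power. For $x>0$, define

$$\rho_x=\inf_A\Big\{\alpha(A)+\sqrt{\frac{\beta(A)\,x}{m}}\Big\}+\frac xm+\sqrt{\frac{x}{m+n}}.\tag{1}$$

Let $\rho_x^{\rm thr}$ be the same quantity with $A$ restricted to *threshold sets* $\{(w,y):w>t_y\}$, where $t_0,t_1\in[-\infty,\infty]$. Under monotone risk, $\rho_x^{\rm thr}=\rho_x$ (Lemma 1).

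## 4 METHOD

### 4.1 From a Retained Set to the Clean Accuracy

Let $D=A^c$ be the discarded region. Then

$$\theta=P_0(D^1)+P_0(A)\,P_0(Y=1\mid A).\tag{2}$$

Replacing the last factor by $P(Y=1\mid A)$ changes the right side by at most $P_0(A)\alpha(A)\le\varepsilon(A)$. Also, since $\pi P_0\le P$,

$$P_0(Y=y)\le P_0(D^y)+P(A^y)/\pi,\qquad y=0,1.\tag{3}$$

The two right sides sum to $1+\varepsilon(A)$, so they confine $\theta$ to an interval of length $\varepsilon(A)$.

### 4.2 Nested Filters

Let $T_{y,k}$ be the $k$th smallest score among references with grade $y$, or $\infty$ if there are fewer than $k$. Set $A_k=\{(w,y):w>T_{y,k}\}$ and $D_k=A_k^c$. For a parameter $x\ge1$, put

$$k_0=\lceil128x\rceil,\quad \mathcal K=\{2^jk_0: j\ge0\}\cap[1,m/8],\quad u_k=\frac{5\sqrt{kx}}m,\quad v=5\sqrt{\frac xn}.$$

The reference-only interval is $J_\infty=[\widehat P_0(Y=1)\pm\sqrt{x/m}]\cap[0,1]$.

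### 4.3 An Interval When the Proportion Is Supplied

For coverage $1-\delta$, take $x=\log(20/\delta)$. Split each sample into two equal halves, dropping one item if necessary. In this subsection, $m$ and $n$ denote the half sizes.

Apply Section 4.2 to the first halves. Let $\widehat k$ be the smallest $k\in\mathcal K$ satisfying

$$\widehat P(A_k)/\pi-\widehat P_0(A_k)\le 3u_k+2v/\pi.\tag{4}$$

If none exists, return $\widehat I=J_\infty$. Otherwise let $\widetilde P_0,\widetilde P$ be the empirical distributions of the second halves. With $\mathrm{up}_N(q)=q+\sqrt{2qx/N}+2x/N$, return

$$\widehat I=J_\infty\cap[1-U_0,\,U_1],\qquad U_y=\mathrm{up}_m\big(\widetilde P_0(D_{\widehat k}^y)\big)+\frac1\pi\,\mathrm{up}_n\big(\widetilde P(A_{\widehat k}^y)\big).\tag{5}$$

### 4.4 An Estimator When the Proportion Is Unknown

Take $x=\log(10\log_2(2m)/\delta)$ and use the full samples. For $k\in\mathcal K$, define

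$$\widehat\theta_k=\widehat P_0(D_k^1)+\widehat P_0(A_k)\widehat P(Y=1\mid A_k),\qquad \sigma_k=u_k+\frac{v}{\widehat P(A_k)},\qquad J_k=[\widehat\theta_k\pm2\sigma_k],$$

with $J_k=\mathbb R$ if $\widehat P(A_k)=0$. Starting from $J_\infty$, intersect the $J_k$ in decreasing order of $k$, stopping before the intersection becomes empty. The estimate $\widehat\theta$ is the midpoint of the resulting interval.

## 5 THEORETICAL GUARANTEES

We first determine the optimal rate for a supplied proportion. We then remove that information, and finally compute an exact constant. Write $L=\log(1/\delta)$. Proofs are in Appendix A.

**Assumption 1 (Sampling).** *The references and candidates are independent IID samples from $P_0$ and $P$, with $m,n\ge2$. The distribution of $W$ under $P$ is continuous.*

**Assumption 2 (Nondegeneracy).** *For some $\eta\in(0,1/2]$, we have $\pi,\theta\in[\eta,1-\eta]$, $\delta\le1/10$, and $L\le\eta m$.*

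Assumption 1 is in force throughout. The constants $c,C>0$ depend only on $\eta$.

**Theorem 1 (Lower bound at each instance).** *For every $M$ satisfying Assumption 2, there is an instance $M'$ with the same $\pi$ and with $\rho_L(M')\le C\rho_L(M)$ such that the following holds. Every interval $I$ with coverage at least $1-\delta$ under both $M$ and $M'$ satisfies*

$$\Pr{}_M\{|I|\ge c\rho_L(M)\}>1/2.$$

The bound applies to all procedures, whether or not they filter, and even to those designed for $M$. Taking $I$ to be an estimate plus or minus a constant gives the corresponding lower bound for estimation.

**Theorem 2 (Matching interval).** *The interval in Section 4.3 has coverage at least $1-\delta$ for all $P_0,P_1$. Under Assumption 2,*

$$\Pr\{|\widehat I|\le C\rho_L^{\rm thr}\}\ge1-\delta.$$

*If it is run with a lower bound $\underline\pi\in[\eta,\pi]$ in place of $\pi$, coverage persists and the length bound becomes $C(\rho_L^{\rm thr}+\pi-\underline\pi)$.*

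Under monotone risk, one interval is therefore optimal up to constants at every instance. Neither irreducibility nor a separation condition is needed.

**Theorem 3 (Unknown proportion).**

*(a) Under Assumption 2, the estimator in Section 4.4 satisfies $|\widehat\theta-\theta|\le C\rho_x^{\rm thr}$ with probability at least $1-\delta$, where $x=L+\log(10\log_2(2m))$.*

*(b) Let $n\ge m^2$ and $K_m=o(\sqrt{\log\log m})$. For large $m$, no estimator has error at most $K_m\rho_1$ with probability $0.9$ at every instance with monotone risk and $\pi,\theta\in[1/4,3/4]$.*

*(c) Let $M$ satisfy Assumption 2, and let $\chi:\mathbb R\to[0,1]$ be measurable. Put $s=\sqrt{L/(14m)}$ and $V=\mathbb E_{P_0}[\chi(W)\operatorname{Var}_{P_0}(Y\mid W)]$. There is an instance $M'$ with the same mixture $P$ and with $\pi'\in[(1-s)\pi,\pi]$, whose clean score distribution is that of $M$ reweighted by $1-s\chi/2$, such that the following holds. For every $n$, every interval $I$ with coverage at least $1-\delta$ under both instances satisfies $\Pr_M\{|I|\ge sV/2\}>1/2$.*

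Part (c) applies within the model of Anonymous (2026). Suppose the evaluator knows an *anchor interval*, which carries clean mass and no contaminated mass. Choose $\chi$ smooth, with bounded derivatives, and zero on that interval.

Under $M'$ the interval is still an anchor, and its clean measure is multiplied by a factor of at least one. The separation constant derived in that paper's Appendix A.2 therefore remains valid, and its density regularity constants change by $O(s)$. Whenever $V>0$, those assumptions cannot yield intervals of smaller order than $m^{-1/2}$, even if the detector happens to be perfect.

When $n$ is comparable to $m$, only constants are at stake. To find them, fix $\pi$ and test $H_0:\theta=\theta_0$ with $P_0,P_1$ otherwise unrestricted. Let $n/m\to\lambda\in(0,\infty)$ and put $\omega=(\pi(1-\theta_0),\pi\theta_0,1-\pi)$. For $z=(a_0,a_1,b)\in(0,\infty)^3$, define

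$$e_1(w,y)=\min\Big\{\frac b\lambda,\ \frac{\pi a_y}{\ell(w,y)+\pi\lambda}\Big\},\qquad e_0(w,y)=\pi\big(a_y-\lambda e_1(w,y)\big),\tag{6}$$

$$\Lambda=\max_z\big\{\mathbb E_{P_0}\log e_0+\lambda\,\mathbb E_P\log e_1+1+\lambda-\omega\cdot z\big\}.\tag{7}$$

**Theorem 4 (Exact exponent).** *Let $\theta_0\in(0,1)$. There is a p-value $p_{m,n}$, valid in finite samples and depending only on $\pi$, $\theta_0$, and the data, such that at every instance with $\theta\in(0,1)$,*

$$-m^{-1}\log p_{m,n}\to\Lambda\quad\text{in probability}.$$

*Any valid p-values $p'_{m,n}$ satisfy $\Pr\{-m^{-1}\log p'_{m,n}\ge\Lambda+\gamma\}\to0$ for every $\gamma>0$.*

*Let $\Lambda_0$ be the Kullback–Leibler divergence of Bernoulli$(\theta)$ from Bernoulli$(\theta_0)$. Then $\Lambda_0\le\Lambda\le(1+\pi\lambda)\Lambda_0$. For $\theta_0>\theta$, we have $\Lambda=\Lambda_0$ if and only if $r\ge1-\theta/\theta_0$ almost surely on $\{Y=1\}$.*

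The references alone give the exponent $\Lambda_0$. Thus $\Lambda/\Lambda_0$ is the exact factor by which the benchmark multiplies their evidence. The factor exceeds one precisely when a positive share of correct answers has local risk below the relative gap $(\theta_0-\theta)/\theta_0$.

## 6 ANALYSIS AND EXAMPLES

This section works out consequences of the theorems. We report no experiments.

**Choice of the FDR level.** Let $\mathrm{Power}(\Delta)=\sup\{P_0(A):\alpha(A)\le\Delta\}$. By Eq. (1), $\rho_L\le\Delta$ implies

$$m\ge\frac L{\Delta^2}\max\{1-\mathrm{Power}(\Delta),\ \Delta\},\qquad m+n\ge\frac L{\Delta^2}.$$

Conversely, these inequalities imply $\rho_L\le4\Delta$. The FDR level should therefore be of the order of the desired accuracy. The power at that level determines the fraction of references saved.

For comparison, suppose $\theta=1/2$, contaminated items are always answered correctly, and the retained clean items are representative. An FDR of $0.15$ then biases the retained accuracy by $0.075$, the standard error of about 44 references. The SimpleQA study of Anonymous (2026), which compares rankings, uses this target level with 649 references.

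**Gaussian scores.** Following that paper's simulation, let the clean and contaminated scores be $\mathcal N(0,1)$ and $\mathcal N(-d,1)$. Let grades be independent of scores and status. Fix $\pi,\theta,\delta$, and take $n\ge m^2$ and $d^2=2\tau\log m$.

The threshold $-\zeta\sqrt{2\log m}$ gives $\beta=m^{-\zeta_+^2+o(1)}$ and $\varepsilon=m^{-(\sqrt\tau-\zeta)_+^2+o(1)}$, both monotone in $\zeta$. For $\tau>1/2$, the terms $\varepsilon$ and $\sqrt{\beta/m}$ balance at $\zeta=2\sqrt\tau-\sqrt{2\tau+1}$. By Lemma 1, $\rho_L=m^{-\xi(\tau)+o(1)}$, where

$$\xi(\tau)=\begin{cases}1/2,&\tau\le1/2,\\ (\sqrt{2\tau+1}-\sqrt\tau)^2,&1/2\le\tau\le4,\\ 1,&\tau\ge4.\end{cases}$$

Treating the best retained set as a sample with bias at most $\alpha+\beta$ guarantees only the exponent $\max\{1/2,\tau/4\}$. This is strictly smaller throughout $1/2<\tau<4$. At $\tau=2$ it is still $1/2$, while $\xi(2)\approx0.675$.

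## 7 CONCLUSION AND LIMITATIONS

The FDR–power curve of a detector determines what a contaminated benchmark adds to clean references. The gain can be obtained without the clean proportion, but certifying a faster rate requires more information than an anchor interval provides. The proportion itself suffices, which gives statistical value to disclosures such as the per-benchmark overlap rates of Brown et al. (2020).

Our results need graded references that match the clean distribution, and binary grades. The finite-sample bounds match under monotone risk; otherwise the upper bound competes only with threshold filters. The constants in Section 4 are chosen for short proofs and are too conservative for small reference sets. The test in Theorem 4 is a countable mixture with no stated convergence rate.

## REFERENCES

Anonymous. CleanRef-LFDR: FDR-controlled contamination detection with clean references for LLM evaluation. Submitted to ICLR 2027, 2026.

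T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.

T. T. Cai, M. G. Low, and Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics*, 41, 2013.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.

S. Chaudhuri, J. Li, and T. A. Courtade. Robust estimation under heterogeneous corruption rates. arXiv:2508.15051, 2025.

S. Chen, B. Zhang, and T. Ye. Minimax rates and adaptivity in combining experimental and observational data. arXiv:2109.10522, 2021.

J. Dominitz and R. P. Sherman. Sharp bounds under contaminated or corrupted sampling with verification, with an application to environmental pollutant data. *Journal of Agricultural, Biological, and Environmental Statistics*, 9, 2004.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

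S. Garg, Y. Wu, A. Smola, S. Balakrishnan, and Z. Lipton. Mixture proportion estimation and PU learning: A modern approach. *NeurIPS*, 2021.

A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 6, 1997.

P. Grünwald, R. de Heide, and W. Koolen. Safe testing. *Journal of the Royal Statistical Society B*, 86, 2024.

J. L. Horowitz and C. F. Manski. Identification and robustness with contaminated and corrupted data. *Econometrica*, 63, 1995.

M. Larsson, A. Ramdas, and J. Ruf. The numeraire e-variable and reverse information projection. *Annals of Statistics*, 53, 2025.

O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1991.

Z. Liu, H. Zeng, and H. Wei. Provable joint decontamination for benchmarking multiple large language models. arXiv:2605.21543, 2026.

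Y. Luo and C. Gao. Adaptive robust confidence intervals. arXiv:2410.22647, 2024.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

M. Raghavachari. On a theorem of Bahadur on the rate of convergence of test statistics. *Annals of Mathematical Statistics*, 41, 1970.

I. F. Shihab, S. Akter, and A. Sharma. When is benchmark contamination detectable? Information limits and power-calibrated audits. arXiv:2608.07914, 2026.

J. T.-Z. Wei, J. Li, A. Godbole, and R. Jia. Correcting test set contamination by spiking the training data. arXiv:2605.24818, 2026.

Z. Zhang et al. Controllable contamination detection for reliable LLM evaluation with statistical guarantees. *ACL*, 2026.

## A PROOFS OF THE THEORETICAL GUARANTEES

We use three standard bounds for a binomial proportion $\widehat p$ with mean $p$ and $N$ trials:

- Chernoff: $\widehat p\ge p-\sqrt{2px/N}$ except with probability $e^{-x}$.
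- Bernstein: $\widehat p\le p+\sqrt{2px/N}+x/N\le2p+2x/N$ except with probability $e^{-x}$.
- Hoeffding: $|\widehat p-p|\le\sqrt{x/N}$ except with probability $2e^{-x}$.

We also use the DKW inequality (Massart, 1990): an empirical CDF from $N$ IID points has uniform error at most $\sqrt{x/(2N)}$ except with probability $2e^{-x}$.

### A.1 Preliminary lemmas

**Lemma 1 (Comparison of criteria).** *For $0<h\le1$, the infima of $\alpha(A)+\sqrt{\beta(A)h}$ and $\varepsilon(A)+\sqrt{\beta(A)h}$ are within a factor of two, both over all sets and over threshold sets. Under monotone risk, $\rho_x=\rho_x^{\rm thr}$.*

*Proof.* Both infima are at most $\sqrt h$, by taking $A=\varnothing$. If $\beta>1/2$, both objectives exceed $\sqrt h/2$. Otherwise $\alpha=\varepsilon/(\varepsilon+1-\beta)\le2\varepsilon$. In the other direction, either $\alpha>1/2\ge\sqrt h/2$ or $\varepsilon=\alpha(1-\beta)/(1-\alpha)\le2\alpha$.

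Now assume monotone risk, and let $0<P_0(A)<1$. By continuity of $W$, there are $s>0$ and a threshold set $A'$ with $P_0(A')=P_0(A)$ and $\{\ell>s\}\subseteq A'\subseteq\{\ell\ge s\}$ up to null sets. The Neyman–Pearson lemma gives $P(A')\le P(A)$, so $\alpha(A')\le\alpha(A)$. If $P_0(A)$ is $0$ or $1$, use $\varnothing$ or $\{\ell>0\}$, respectively. □

**Lemma 2 (Two instances).** *Let $\delta\le1/10$. Suppose the divergence of the data distribution under $M$ from that under $M'$ is at most $L/14$. If $I$ has coverage $1-\delta$ under both, then $\Pr_M\{|I|\ge|\theta-\theta'|\}>1/2$.*

*Proof.* Otherwise the event $\{\theta\in I,\ |I|<|\theta-\theta'|\}$ has probability at least $0.4$ under $M$ and at most $\delta$ under $M'$. By data processing, the divergence is at least $0.4L-\log2$. This exceeds $L/14$ because $L\ge\log10$. □

**Lemma 3 (Local deviation).** *Let $\widehat\mu$ be the empirical distribution of $N$ IID draws from $\mu$, and let $\mu(H)\le p$. With probability at least $1-4e^{-x}$, all sets $G$ of the form $H\cap\{w\le t\}$ or $H\cap\{w>t\}$ satisfy*

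$$|\widehat\mu(G)-\mu(G)|\le3\sqrt{px/N}+2x/N.$$

*Proof.* Let $K=N\widehat\mu(H)$. Except with probability $2e^{-x}$, we have $|K/N-\mu(H)|\le\sqrt{2px/N}+x/N$ and $K/N\le2p+2x/N$. Conditionally on $K$, apply DKW to the points in $H$. The deviation is then at most $|K/N-\mu(H)|+\sqrt{Kx/2}/N$, and the last term is at most $\sqrt{px/N}+x/N$. □

Apply Lemma 3 to the candidates in each grade, noting that deviations never exceed one. This gives an event $\mathcal E$ of probability at least $1-8e^{-x}$ on which $|(\widehat P-P)(A^y)|\le v$ for all threshold sets $A$ and both $y$.

**Lemma 4 (Nested filters).** *For each $k\in\mathcal K$, there is an event $\mathcal E_k$ of probability at least $1-8e^{-x}$ on which:*

1. *$|(\widehat P_0-P_0)(D_j^y)|\le u_k$ for all $j\le k$ and both $y$;*
2. *$\beta(A_k)\le4k/m\le1/2$;*
3. *$A_k\subseteq A$ for every threshold set $A$ with $\beta(A)\le k/(2m)$.*

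*Proof.* Let $H_y$ be a lower half-line in grade $y$ with $P_0$-mass $2k/m$, or the whole grade if its mass is at most $2k/m$. Apply Lemma 3 to $H_0$ and $H_1$. Since $k\ge128x$, the deviation bound is at most $u_k<k/(2m)$.

Unless $H_y$ is the whole grade, it then contains more than $k$ references. Thus $D_j^y\subseteq H_y$ for $j\le k$, proving 1 and 2. For 3, the half-line $(A^c)^y$ lies in $H_y$ and contains fewer than $k$ references. It therefore lies in $D_k^y$. □

### A.2 Proof of the lower bound

*Proof of Theorem 1.* Put $h=L/m$ and $\Psi=\inf_A\{\varepsilon(A)+\sqrt{\beta(A)h}\}$. Let $R=(1-\pi)P_1/\pi$, so that $P/\pi=P_0+R$. The total mass of $R$ is at least $\eta\ge h$.

*Step 1: contaminated mass that can be relabeled as clean.* We construct a measure $\Gamma\le R$ whose mass $\nu$ satisfies

$$\Psi+h\le3\nu,\qquad \nu^2\le h.\tag{8}$$

For $s\in[0,1]$, let $\Gamma_s$ have density $\min(r,s\ell)/\pi$ with respect to $P$. Then $\Gamma_s\le R$ and $\Gamma_s\le sP_0$. Its mass is continuous in $s$ and equals

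$$\nu_s=\varepsilon(B_s)+s\beta(B_s)\le s,\qquad B_s=\{r\le s\ell\}.$$

If $\nu_1\ge h$, choose $s$ with $s\nu_s=h$ and take $\Gamma=\Gamma_s$. Then $h\le\nu$, $\nu^2\le h$, $\varepsilon(B_s)\le\nu$, and $\beta(B_s)h\le\nu^2$, which give Eq. (8).

If $\nu_1<h$, the set $B_1$ shows that $\Psi\le2h$. Take $\Gamma$ to be the multiple of $R$ with mass $h$. Again Eq. (8) holds.

*Step 2: an alternative with the same mixture.* Choose $y$ with $\Gamma(Y=y)\ge\nu/2$. Put $\Delta=\eta(\Psi+h)/48\le\eta\nu/16$. Let $\Gamma'\le\Gamma$ be the multiple of $\Gamma|_{Y=y}$ with mass $\Delta$, and define

$$Q_0=P_0+\Gamma'-\Delta\,P_0(\cdot\mid Y\ne y).$$

This is a probability distribution with $\pi Q_0\le P$. It therefore defines an instance with the same $\pi$ and $P$, whose accuracy differs by $\Delta$.

Let $g$ be the density of the absolutely continuous part of $\Gamma'$ with respect to $P_0$, and let $p=P_0(Y\ne y)\ge\eta$. Since $-\log(1-t)\le t+t^2$ on $[0,1/2]$,

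$$\mathrm{KL}(P_0\|Q_0)\le\Big[\Delta-\int\log(1+g)\,dP_0\Big]+\frac{\Delta^2}p.$$

In the first case of Step 1, $g\le s$ and $\int g\,dP_0=\Delta$. The bracket is then at most $\int g^2dP_0\le s\Delta\le\eta h/16$. In the second case it is at most $\Delta\le\eta h/16$. Also $\Delta^2/p\le\eta h/256$ by Eq. (8). The candidates contribute no divergence, so the total is at most $L/14$.

*Step 3: the sampling term.* Alternatively, put $\Delta=(\eta/8)\sqrt{L/(m+n)}$. Keep $\pi$, $P_1$, and $P_0(\cdot\mid Y)$, and change $\theta$ to $\theta+\Delta$. Each reference contributes divergence at most

$$\frac{\Delta^2}{(\theta+\Delta)(1-\theta-\Delta)}\le\frac{4\Delta^2}\eta.$$

By convexity, so does each candidate. The total is again at most $L/14$.

Let $M'$ be the alternative with the larger $\Delta$. By Lemma 1, $\eta\rho_L/192\le\Delta\le\rho_L$, and Lemma 2 gives the length bound. Both alternatives increase $\varepsilon(A)$ and $\beta(A)$ by at most $\Delta$ for every $A$. Since $\sqrt{\Delta h}\le\Delta+h$, Lemma 1 also gives $\rho_L(M')\le C\rho_L(M)$. □

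### A.3 Proofs of the upper bounds

**An oracle index.** The error bounds are trivial if $x>m$, so assume $x\le m$. By Lemma 1, there is a threshold set $A^*$ with

$$\psi:=\varepsilon(A^*)+\sqrt{\beta(A^*)x/m}+x/m\le2\rho_x^{\rm thr}.$$

Let $k^*$ be the smallest number $2^jk_0$, $j\ge0$, that is at least $2m^2\psi^2/x$. Since $m^2\psi^2/x\ge x$, we have $k^*\le129m^2\psi^2/x$. Hence

$$\psi\le u_{k^*}\le57\psi,\qquad \beta(A^*)\le k^*/(2m).\tag{9}$$

If $k^*>m/8$, then $|J_\infty|\le2\sqrt{x/m}\le66\psi$, which gives both error bounds below. We may thus assume $k^*\in\mathcal K$. On $\mathcal E_{k^*}$, Lemma 4 gives

$$\varepsilon(A_k)\le\varepsilon(A^*)\le\psi\le u_k\qquad\text{for all }k\ge k^*.\tag{10}$$

*Proof of Theorem 2.* Here $m,n$ are the half sizes. The Chernoff event $\widehat p\ge p-\sqrt{2px/N}$ implies $p\le\mathrm{up}_N(\widehat p)$, by solving a quadratic in $\sqrt p$. Condition on the first halves and apply this to the four probabilities in Eq. (3). Including $J_\infty$, the probability of missing $\theta$ is at most $6e^{-x}\le\delta$.

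For the length, work on $\mathcal E\cap\mathcal E_{k^*}$. For $k\le k^*$, the left side of Eq. (4) is within $2u_{k^*}+2v/\pi$ of $\varepsilon(A_k)$. By Eq. (10), the index $k^*$ qualifies, so $\widehat k\le k^*$. Consequently,

$$\varepsilon(A_{\widehat k})\le5u_{k^*}+4v/\pi,\qquad \sqrt{\beta(A_{\widehat k})x/m}\le2\sqrt{k^*x}/m\le u_{k^*}.$$

On the Bernstein event, $\mathrm{up}_N(\widehat p)\le p+4\sqrt{px/N}+5x/N$. Apply this four times in Eq. (5), and use Eq. (9) and $\widehat I\subseteq J_\infty\subseteq[0,1]$. Except with total probability $20e^{-x}=\delta$,

$$|\widehat I|\le C\min\big\{\psi+\sqrt{x/n},\ \sqrt{x/m}\big\}\le C\big(\psi+\sqrt{2x/(m+n)}\big).\tag{11}$$

Returning to the full sample sizes and using $x\le3L$ changes only the constant.

Finally, if $\underline\pi\le\pi$, the same pair $(P_0,P)$ is also an instance with proportion $\underline\pi$. Its function $\varepsilon$ is at most $(\pi\varepsilon(A)+\pi-\underline\pi)/\underline\pi$. Applying the argument to this instance proves the last claim. □

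*Proof of Theorem 3(a).* Work on the intersection of $\mathcal E$, all the $\mathcal E_k$, and $\{\theta\in J_\infty\}$. Its complement has probability at most $(8\log_2m+10)e^{-x}\le\delta$.

Fix $k\in\mathcal K$ with $\widehat P(A_k)>0$. Write $q=P(Y=1\mid A_k)$, and let $\widehat q$ be its empirical version. Put $d_y=(\widehat P_0-P_0)(D_k^y)$ and $d'_y=(\widehat P-P)(A_k^y)$. By Eq. (2),

$$\widehat\theta_k-\theta=(1-\widehat q)d_1-\widehat q\,d_0+P_0(A_k)\big(\widehat q-P_0(Y=1\mid A_k)\big),$$

$$\widehat q-q=\frac{(1-q)d'_1-q\,d'_0}{\widehat P(A_k)}.$$

Thus $|\widehat\theta_k-\theta|\le\sigma_k+\varepsilon(A_k)$. By Eq. (10), every $J_k$ with $k\ge k^*$ contains $\theta$. The procedure therefore reaches $k^*$, and both $\widehat\theta$ and $\theta$ lie in $J_{k^*}\cap J_\infty$.

If $v\le\pi/8$, then $\widehat P(A_{k^*})\ge\pi/2-2v\ge\pi/4$, so $|J_{k^*}|\le4(57\psi+4v/\pi)$. Otherwise the error is at most $1\le8v/\pi$. In both cases the bound in Eq. (11) holds for $|\widehat\theta-\theta|$. □

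### A.4 Lower bounds for an unknown proportion

Both proofs use *thinning*. For a function $g$ with values in $[0,1]$ and $0\le s\le1/2$, put

$$dQ_0=\frac{1-sg}{1-s\,\mathbb E_{P_0}g}\,dP_0,\qquad \pi'=\pi(1-s\,\mathbb E_{P_0}g).$$

Since $\pi'Q_0\le P$, this defines an instance with the same mixture. Direct calculation, with $-\log(1-t)\le t+t^2$, gives

$$|\theta'-\theta|\ge s\,|\operatorname{Cov}_{P_0}(g,Y)|,\qquad \mathrm{KL}(P_0\|Q_0)\le s^2.\tag{12}$$

*Proof of Theorem 3(c).* Let $g_\pm=\chi(W)\{1\pm(Y-\mathbb E_{P_0}[Y\mid W])\}/2$. Both functions take values in $[0,1]$ and have conditional mean $\chi(W)/2$ given $W$. Their covariances with $Y$ differ by $V$, so one has absolute value at least $V/2$. Thin by that function, and apply Eq. (12) and Lemma 2. □

*Proof of Theorem 3(b).* Let $M_0$ have $\pi=1/2$, clean scores uniform on $(0,1)$, contaminated scores uniform on $(-1,0)$, and independent fair grades. Then $\rho_1(M_0)\le2/m$.

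Put $J=\lfloor\frac12\log_4m\rfloor$ and $\gamma=\frac14\log J$. For $1\le j\le J$, let

$$b_j=4^{-j},\qquad H_j=(0,2b_j]\times\{1\},\qquad s_j=\sqrt{\gamma/(mb_j)}.$$

Since $b_j\ge m^{-1/2}$, we have $s_j\le1/2$ for large $m$. Obtain $M_j$ by thinning with $g=\mathbf 1_{H_j}$ and $s=s_j$. Its risk is $1$ on $\{w\le0\}$, $s_j$ on $H_j$, and $0$ elsewhere, so it is monotone. Its proportion and accuracy lie in $[1/4,3/4]$.

The filter $\{w>0\}\setminus H_j$ gives $\rho_1(M_j)\le3\sqrt{b_j/m}$. By Eq. (12), the accuracy differs from $1/2$ by at least $\frac12\sqrt{\gamma b_j/m}$. Suppose the stated estimator exists. Since $K_m=o(\sqrt\gamma)$, for large $m$ the event $\{|\widehat\theta-1/2|\le2K_m/m\}$ has probability at least $0.9$ under $M_0$ and at most $0.1$ under every $M_j$.

Let $Z_j$ be the likelihood ratio of the data under $M_j$ to $M_0$. Then

$$\mathbb E_{M_0}Z_iZ_j=\Big(1+\frac{s_is_j(\min(b_i,b_j)-b_ib_j)}{(1-s_ib_i)(1-s_jb_j)}\Big)^m\le\exp\big(2\gamma\,2^{-|i-j|}\big).$$

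By convexity, the right side is at most $1+2^{-|i-j|}e^{2\gamma}$. The $\chi^2$ divergence of the uniform mixture of the $M_j$ from $M_0$ is therefore at most $3e^{2\gamma}/J=3J^{-1/2}\to0$. This contradicts the gap between the two probabilities. □

### A.5 Proof of the exact exponent

*Proof of Theorem 4.*

*Step 1: a least favorable null.* At each point $(w,y)$, consider

$$\phi(f,g)=\frac\ell\pi\log\frac f\ell+\lambda\log(f+g)-a_yf-bg,\qquad f,g\ge0,$$

where terms multiplied by $\ell=0$ vanish. By Eq. (6), $e_0/\pi+\lambda e_1=a_y$ and $\lambda e_1\le b$. The inequality $\log t\le t-1$ therefore gives

$$\phi(f,g)\le-\frac\ell\pi\log e_0-\lambda\log e_1-\frac\ell\pi-\lambda,$$

with equality exactly when

$$e_0f=\ell,\qquad e_1(f+g)=1,\qquad (b-\lambda e_1)g=0.\tag{13}$$

These equations have a solution. If the second term attains the minimum in Eq. (6), take $f=1/e_1$ and $g=0$. Otherwise $e_0/e_1>\ell$, and we take $f=\ell/e_0$ and $g=1/e_1-f$. The solution is unique unless $\ell=0$ and $a_y=b$.

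It follows that $G(z)=\mathbb E_P\max\phi+\omega\cdot z$ is the negative of the objective in Eq. (7). It is finite because $\ell\log\ell$ is bounded, and convex because $\phi$ is affine in $z$. Taking $f=1/a_y$ and $g=1/b$ gives

$$G(z)\ge\omega\cdot z-(1-\theta)\log a_0-\theta\log a_1-\lambda\log b-2.$$

Hence $G$ has a minimizer $z^*\in(0,\infty)^3$.

On $\{\ell>0\}$, the function $\max\phi$ is differentiable in $z$, with locally bounded gradient $-(f\mathbf 1_{y=0},f\mathbf 1_{y=1},g)$. On $\{\ell=0,Y=y\}$, it equals $\lambda\log(\lambda/\min(a_y,b))-\lambda$. Its subgradients there are the same vectors, with $(f,g)$ ranging over the solutions of Eq. (13). Thus $0\in\partial G(z^*)$ provides solutions satisfying

$$\big(\mathbb E_P[f;Y=0],\ \mathbb E_P[f;Y=1],\ \mathbb E_Pg\big)=\omega.$$

Then $Q_0=fP/\pi$ and $Q_1=gP/(1-\pi)$ form a null instance, with mixture $Q=(f+g)P$. By Eq. (13),

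$$\omega\cdot z^*=\mathbb E_P[a_Yf+bg]=\mathbb E_P[e_0f/\pi+\lambda e_1(f+g)]=1+\lambda.$$

The likelihood ratios $dP_0/dQ_0$ and $dP/dQ$ are $e_0$ and $e_1$. Therefore

$$\Lambda=\mathrm{KL}(P_0\|Q_0)+\lambda\,\mathrm{KL}(P\|Q).\tag{14}$$

*Step 2: no p-value does better.* Take any null instance for which the right side of Eq. (14) has a finite value $K$. Let $Z$ be the likelihood ratio of the true data distribution to that null. The law of large numbers gives $m^{-1}\log Z\to K$ in probability. For any valid $p'$,

$$\Pr\{p'\le e^{-m(K+\gamma)}\}\le\Pr\{Z>e^{m(K+\gamma/2)}\}+e^{-m\gamma/2}\to0.$$

Step 1 allows $K=\Lambda$.

*Step 3: attaining the exponent.* For any $z$ and any measurable $\ell'$ with values in $(0,1]$, define $e_0,e_1$ by Eq. (6) using $\ell'$ and $n/m$ in place of $\ell$ and $\lambda$. Set

$$E(z,\ell')=e^{m+n-m\,\omega\cdot z}\prod_{\text{references}}e_0(X)\prod_{\text{candidates}}e_1(X).$$

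Every null instance satisfies

$$\mathbb E_{Q_0}e_0+\tfrac nm\mathbb E_Qe_1=\pi\,\mathbb E_{Q_0}a_Y+(1-\pi)\,\mathbb E_{Q_1}\big[\tfrac nm e_1\big]\le\omega\cdot z.$$

Independence and $t\le e^{t-1}$ show that $E(z,\ell')$ has null expectation at most one.

Enumerate the pairs $(z_j,\ell_j)$ in which $z_j$ is rational and $\ell_j$ is a step function in each grade, with finitely many rational breakpoints and rational values in $(0,1]$. By Markov's inequality,

$$p_{m,n}=\min\Big\{1,\ \Big(\sum_{j\ge1}2^{-j}E(z_j,\ell_j)\Big)^{-1}\Big\}$$

is a valid p-value.

For each $j$, $m^{-1}\log E(z_j,\ell_j)$ converges in probability to the objective in Eq. (7), with $e_0,e_1$ computed from $(z_j,\ell_j)$. These limits come arbitrarily close to $\Lambda$. First replace $\ell$ by $\max(\ell,\gamma)$ and let $\gamma\downarrow0$. Dominated convergence applies because $\log e_1$ is bounded and $|\log e_0|$ is at most a constant plus $|\log\ell|$, which is $P_0$-integrable. Then approximate $z^*$ by rational vectors, and $\max(\ell,\gamma)$ in $P$-probability by step functions with values in $[\gamma,1]$, using bounded convergence. Together with Step 2, this proves $-m^{-1}\log p_{m,n}\to\Lambda$.

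*Step 4: comparison with the references alone.* Steps 1–3 show that $\Lambda$ is the minimum of the right side of Eq. (14) over all null instances. Data processing gives $\Lambda\ge\Lambda_0$. Keeping $P_1$ and $P_0(\cdot\mid Y)$ fixed gives $\Lambda\le(1+\pi\lambda)\Lambda_0$ by convexity.

By the chain rule, $\Lambda=\Lambda_0$ exactly when some null instance has $Q=P$ and $Q_0(\cdot\mid Y)=P_0(\cdot\mid Y)$. Such an instance exists exactly when this $Q_0$ satisfies $\pi Q_0\le P$. For $\theta_0>\theta$, that means $\ell\,\theta_0/\theta\le1$ almost surely on $\{Y=1\}$, which is the stated condition. □
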